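# Mean-Field Inference Overestimates the Couplings Across Every Cut of an Unfrustrated Ising Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field (MF) inference estimates the couplings of an Ising model by inverting its correlation matrix. Calculations on small systems and simulations indicate that the estimates are too large, and that this bias is why strong regularization is needed. We prove that the bias has this sign on every unfrustrated Ising network, whatever its size, geometry and temperature. When each pair is weighted by its correlation, the Laplacian of the inferred network dominates that of the true network, even after each true coupling $J$ is increased in magnitude to $\frac12\sinh 2J$. A sharper form of the bound is an equality on trees and rings. It follows that accurate inference requires a regularization strength bounded below in terms of local parameters only. On the same networks we prove that the partition function is at least that of the spherical model with the same couplings, and that the pseudo-count which reproduces the exact entropy is positive and at most a sharp universal constant $\alpha_*\simeq0.2515$. The method also covers the ferromagnetic $O(2)$ model. Finally, it gives the Curie–Weiss magnetization below the mean-field critical temperature, down to zero field, on homogeneous-strength ferromagnets whose random walk rarely returns.

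## I. Introduction

Networks of interactions between amino acids, neurons or genes are often reconstructed by fitting an Ising or Potts model to measured correlations [2,3]. The cheapest method is MF inference, which treats the spins as Gaussian variables and returns minus the inverse of the correlation matrix. It works best with a regularization much stronger than sampling noise would justify.

Barton, Cocco, De Leonardis and Monasson [1] proposed an explanation: MF inference overestimates strong couplings, and regularization compensates for this. They supported it with models of two and three spins, with simulations, and with a $1/m$ expansion for $m$-component spins. For Ising spins they found a best pseudo-count close to $0.2$.

For a large network with loops, even the sign of the bias is not obvious, since each entry of the inverse matrix depends on all the correlations. The inverse is known on trees [4], and its zeros and signs have been studied in statistics [5,6]. Loops have been treated by small-correlation expansions and their resummations [7,8]. The spectral bounds of [9] hold on arbitrary graphs, but only in a high-temperature region. The infrared bound [10] is a lower bound on the inverse correlation matrix at all temperatures, but it requires reflection-positive couplings on a lattice.

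Our main result, Theorem 1, compares the inferred and true couplings under the sole assumption that the network is unfrustrated. It shows that the two-spin model gives the smallest possible bias. The comparison is between correlation-weighted quadratic forms. It therefore controls every cut of the network, but it is not an entry-by-entry statement.

The proof writes the inferred network as the solution of a variational problem, and bounds that problem by rotating two replicas into one another along each link. Two ingredients are borrowed. Two Ising replicas form a four-state clock model [11]. Twisting a model with nonnegative Fourier coefficients lowers its partition function, and the second-order form of this fact is close to the covariance duality of van Engelenburg and Lis [12, Lemma 2.2].

Section II fixes the notation, and Section III solves the toy models. Section IV proves the main theorem and the necessity of regularization. Section V bounds the pseudo-count that reproduces the entropy. Section VI treats the $O(2)$ model and the direct problem, and Section VII concludes.

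## II. Reminder on the model and on regularized inference

### A. True and inferred couplings

Consider $N$ spins $\sigma_i=\pm1$ with distribution
$$
P(\sigma)=\frac1Z\exp\Big(\sum_{i<j}J_{ij}\sigma_i\sigma_j\Big).
$$
The matrix $J$ is symmetric with zero diagonal. A *link* is a pair with $J_{ij}\ne0$, and $n_i$ is the number of links at $i$. The correlation matrix $c_{ij}=\langle\sigma_i\sigma_j\rangle$ is positive definite. The MF couplings are
$$
J^{MF}_{ij}=-(c^{-1})_{ij},\qquad i\ne j .
$$

The network is *unfrustrated* if the product of the couplings around every loop is positive. Reversing suitable spins then makes all couplings nonnegative. For unfrustrated networks we always assume that this has been done. The products $J_{ij}c_{ij}$ and $J^{MF}_{ij}c_{ij}$ are unaffected. The Griffiths inequalities [13] give
$$
c_{ij}\ge t_{ij}:=\tanh J_{ij}\ge0. \tag{1}
$$

### B. Regularization schemes

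The schemes of [1] return $\hat J_{ij}=-(\hat c^{-1})_{ij}$ for a positive definite matrix $\hat c$ with unit diagonal. A pseudo-count of strength $\alpha$ uses
$$
\hat c=c_\alpha:=(1-\alpha)c+\alpha I,
$$
and we denote the result by $J^{PC}$. For a penalty of strength $\gamma$ on the off-diagonal couplings, stationarity of the penalized Gaussian likelihood gives $\hat c_{ij}=c_{ij}-\gamma\hat J_{ij}$ in the $L_2$ case and $|\hat c_{ij}-c_{ij}|\le\gamma$ in the $L_1$ case.

### C. Case of nonzero fields

Fields $h_i$ are represented by an extra spin $\sigma_0$ with $J_{0i}=h_i$. Then $c_{0i}$ is the magnetization $m_i$. By the Schur complement formula, the block of $c^{-1}$ on the original spins is the inverse of their connected correlation matrix, so $J^{MF}$ is the usual estimator. A ferromagnet in fields of one sign is therefore covered by our results, with $0$ counted as a site.

## III. Bias of mean-field inference: a toy-model analysis

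### A. An exact formula for spins with at most two neighbors

On each link define
$$
K_{ij}=\frac{1}{2(\coth 2J_{ij}-c_{ij})}=\frac{t_{ij}}{1+t_{ij}^2-2t_{ij}c_{ij}},
\qquad
k_{ij}=\frac12\sinh 2J_{ij}=\frac{t_{ij}}{1-t_{ij}^2}, \tag{2}
$$
and set both to zero on the other pairs. For two spins $c_{12}=t_{12}$, and $K_{12}=k_{12}$ is the MF coupling found in [1]. On every link of an unfrustrated network, (1) gives
$$
K_{ij}\ge k_{ij}>J_{ij}. \tag{3}
$$

Suppose that spin 1 has no neighbors other than 2 and 3. Put
$$
H=J_{12}\sigma_2+J_{13}\sigma_3,\qquad H'=-J_{12}\sigma_2+J_{13}\sigma_3 .
$$
The product $D=\cosh H\cosh H'$ does not depend on the spins. The conditional mean of $\sigma_1$ is
$$
\tanh H=\frac{\sigma_2\sinh 2J_{12}+\sigma_3\sinh 2J_{13}}{2D}.
$$
This is linear, so it is also the best linear predictor of $\sigma_1$. Its residual variance is
$$
\big\langle\cosh^{-2}H\big\rangle
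=\frac1D\Big\langle\frac{\cosh H'}{\cosh H}\Big\rangle
=\frac{\langle e^{-2J_{12}\sigma_1\sigma_2}\rangle}{D}
=\frac{\cosh 2J_{12}-c_{12}\sinh 2J_{12}}{D}.
$$
The entry $-(c^{-1})_{1j}$ is the regression coefficient of $\sigma_j$ divided by the residual variance. Hence $J^{MF}_{1j}=K_{1j}$ for all $j\neq1$. In particular, $J^{MF}=K$ for a single link and for any ring.

Now join two networks at a single spin $v$. By spin-flip symmetry each part keeps its own correlations, and $c_{ab}=c_{av}c_{vb}$ when $a$ and $b$ lie in different parts. In the Gaussian vector with covariance $c$, the two parts are thus conditionally independent given $v$. So $c^{-1}$ is the sum of the two inverses, minus $1$ in the entry $vv$. We conclude that
$$
J^{MF}=K\quad\text{whenever every link lies on at most one loop.} \tag{4}
$$

### B. Frustration can reverse the bias

Take a triangle with three equal couplings $J\to-\infty$. Then $c_{ij}\to-1/3$, and (4) gives $J^{MF}_{ij}\to-3/4$. MF inference underestimates these couplings by an arbitrarily large factor. A general overestimation theorem must therefore exclude frustration.

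## IV. Results for networks of arbitrary size

### A. Mean field overestimates every cut

For a symmetric array $W$ and $f\in\mathbb R^N$, let
$$
\mathcal E_W(f)=\sum_{i<j}W_{ij}\,c_{ij}\,(f_i-f_j)^2 .
$$
This is the Laplacian form of the network with weights $W_{ij}c_{ij}$. If $f$ is the indicator of a set $A$, then $\mathcal E_J(f)$ is minus the mean interaction energy between $A$ and its complement.

**Theorem 1.** *For every unfrustrated Ising network and every $f\in\mathbb R^N$,*
$$
\mathcal E_{J^{MF}}(f)\ \ge\ \mathcal E_K(f)\ \ge\ \mathcal E_k(f)\ \ge\ \mathcal E_J(f). \tag{5}
$$
*The first inequality is an equality if every link lies on at most one loop.*

The last two inequalities follow from (3), and the equality case is (4). The first inequality is proved in Sections IV B and IV C.

For cuts, the theorem gives a bound that can be evaluated from the correlations alone. Let $\rho_\ell$ be the canonical correlations between the spins in $A$ and those in its complement $\bar A$. Thus the $\rho_\ell^2$ are the eigenvalues of $c_{AA}^{-1}c_{A\bar A}c_{\bar A\bar A}^{-1}c_{\bar AA}$. We have
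$$
\mathcal E_{J^{MF}}(1_A)=\operatorname{tr}\big[(c^{-1})_{AA}\,c_{AA}\big]-|A|,
\qquad k_{ij}c_{ij}\ge\sinh^2J_{ij}.
$$
Block inversion and (5) therefore give
$$
\sum_{i\in A,\ j\notin A}\sinh^2J_{ij}\ \le\ \sum_\ell\frac{\rho_\ell^2}{1-\rho_\ell^2},
$$
with equality on every tree.

### B. A variational formula for the inferred network

For a positive definite matrix $\hat c$ and a real antisymmetric matrix $T$, define
$$
Q_{\hat c}(T)=\tfrac12\operatorname{tr}\big(T\hat c\,T^{\top}\hat c\big).
$$

**Lemma 1.** *For every $f\in\mathbb R^N$,*
$$
\sum_{i<j}(-\hat c^{-1})_{ij}\,\hat c_{ij}\,(f_i-f_j)^2
=\max_{T=-T^\top}\Big\{2\sum_{i<j}T_{ij}\hat c_{ij}(f_i-f_j)-Q_{\hat c}(T)\Big\}. \tag{6}
$$

*Proof.* Put $F=\operatorname{diag}(f)$, $U=\hat c^{1/2}T\hat c^{1/2}$ and $M=\hat c^{-1/2}F\hat c^{1/2}$. In the Frobenius inner product, the expression in braces is
$$
\langle U,\,M-M^\top\rangle-\tfrac12\|U\|^2 .
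$$
The matrix $U$ ranges over all antisymmetric matrices. The maximum is therefore
$$
\tfrac12\|M-M^\top\|^2=\operatorname{tr}MM^\top-\operatorname{tr}M^2
=\sum_{i,j}(\hat c^{-1})_{ij}\hat c_{ij}f_if_j-\sum_if_i^2 .
$$
Since $\sum_j(\hat c^{-1})_{ij}\hat c_{ij}=1$ for every $i$, this is the left side of (6). ∎

### C. Rotating two replicas

**Lemma 2.** *On an unfrustrated Ising network, every antisymmetric $T$ supported on the links satisfies*
$$
Q_c(T)\le\sum_{\text{links }ij}\frac{c_{ij}}{K_{ij}}\,T_{ij}^2 . \tag{7}
$$

*Proof.* Let $\sigma$ and $\sigma'$ be independent samples of the model. For a link $e=(i,j)$ with $i<j$, set
$$
x_e=\sigma_i\sigma_j,\qquad x'_e=\sigma'_i\sigma'_j,\qquad y_e=\sigma_i\sigma'_j-\sigma'_i\sigma_j .
$$
Since $\sum_eT_ey_e=\sum_{i,j}T_{ij}\sigma_i\sigma'_j$, independence gives
$$
\Big\langle\Big(\sum_eT_ey_e\Big)^2\Big\rangle=2Q_c(T). \tag{8}
$$

Give each link the twisted weight
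$$
w_e(a)=1+t_e\big[(x_e+x'_e)\cos a+y_e\sin a\big]+t_e^2x_ex'_e .
$$
At $a=0$ this is $(1+t_ex_e)(1+t_ex'_e)$, which is proportional to the Boltzmann weight of the link in the two replicas. For real numbers $\theta_e$, define
$$
\Xi(s)=\sum_{\sigma,\sigma'}\prod_ew_e(s\theta_e).
$$

*Step 1: $\Xi''(0)\le0$.* The variable $z_i=(\sigma_i+\mathrm i\sigma'_i)/(1+\mathrm i)$ runs over the four fourth roots of unity. It satisfies $z_i^2=\sigma_i\sigma_i'$ and $2\bar z_iz_j=x_e+x'_e+\mathrm iy_e$. Hence
$$
w_e(a)=1+t_e\,e^{-\mathrm ia}\,\bar z_iz_j+t_e\,e^{\mathrm ia}\,z_i\bar z_j+t_e^2\,z_i^2z_j^2 .
$$
Expand the product over links. The sum of any integer power of $z_i$ over its four values is $0$ or $4$, and all $t_e$ are positive. Therefore
$$
\Xi(s)=\sum_{\nu\in\{-1,0,1\}^{\text{links}}}b_\nu\,e^{\mathrm is\,\nu\cdot\theta}
\qquad\text{with all }b_\nu\ge0 .
$$
It follows that $\Xi''(0)=-\sum_\nu b_\nu(\nu\cdot\theta)^2\le0$.

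*Step 2: evaluation in the spin variables.* Write $w_e,\dot w_e,\ddot w_e$ for the weight and its derivatives at $a=0$. Differentiating the product gives
$$
\frac{\Xi''(0)}{\Xi(0)}
=\Big\langle\Big(\sum_e\theta_e\frac{\dot w_e}{w_e}\Big)^2\Big\rangle
-\sum_e\theta_e^2\Big\langle\frac{\dot w_e^2}{w_e^2}-\frac{\ddot w_e}{w_e}\Big\rangle . \tag{9}
$$
Fix a link and drop its index. We have $y^2=2-2xx'$, so $y\neq0$ only when $x=-x'$. In that case $w=1-t^2$. Thus
$$
\frac{\dot w}{w}=\frac{ty}{w}=ky,\qquad
\Big\langle\frac{\dot w^2}{w^2}\Big\rangle=2k^2(1-c^2).
$$
Next, $-\ddot w=t(x+x')$ and $1/(1+tx)=(1-tx)/(1-t^2)$. Independence of the replicas gives
$$
-\Big\langle\frac{\ddot w}{w}\Big\rangle
=2t\Big\langle\frac{x}{1+tx}\Big\rangle\Big\langle\frac1{1+tx'}\Big\rangle
=2k^2\,\frac{(c-t)(1-tc)}{t}.
$$
The two contributions add up to
$$
2k^2c\,(t^{-1}+t-2c)=2k^2c/K .
$$
Choose $\theta_e=T_e/k_e$. By (8), the right side of (9) equals $2Q_c(T)-2\sum_eT_e^2c_e/K_e$. By Step 1 it is nonpositive. ∎

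*Proof of Theorem 1.* Apply Lemma 1 with $\hat c=c$ and the trial matrix $T_{ij}=K_{ij}(f_i-f_j)$. The linear term equals $2\mathcal E_K(f)$, and Lemma 2 gives $Q_c(T)\le\mathcal E_K(f)$. ∎

### D. Weak regularization cannot remove the bias

#### 1. Case of the pseudo-count

**Theorem 2.** *Let the network be unfrustrated and let $0\le\alpha<1$. On each link put*
$$
d_{ij}=(1-\alpha)^2\frac{c_{ij}}{K_{ij}}+\alpha(1-\alpha)(n_i+n_j)+\alpha^2,
\qquad K^\alpha_{ij}=\frac{(1-\alpha)c_{ij}}{d_{ij}},
$$
*and set $K^\alpha_{ij}=0$ elsewhere. Then $\mathcal E_{J^{PC}}(f)\ge\mathcal E_{K^\alpha}(f)$ for all $f$. In particular, if every link satisfies*
$$
\frac{\alpha}{1-\alpha}<\frac1{n_i+n_j}\Big(\frac{\tanh J_{ij}}{J_{ij}}-\frac1{\cosh^2J_{ij}}\Big), \tag{10}
$$
*then $\mathcal E_{J^{PC}}(1_A)>\mathcal E_J(1_A)$ for every cut that contains a link.*

For two spins, $K^\alpha$ is exactly the regularized coupling computed in [1].

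*Proof.* Let $T$ be antisymmetric and supported on the links. Then
$$
Q_{c_\alpha}(T)=(1-\alpha)^2Q_c(T)+\alpha(1-\alpha)\operatorname{tr}(TcT^\top)+\alpha^2\sum_{\text{links}}T_{ij}^2 .
$$
By Cauchy–Schwarz,
$$
\operatorname{tr}(TcT^\top)=\sum_i\Big\langle\Big(\sum_jT_{ij}\sigma_j\Big)^2\Big\rangle
\le\sum_{\text{links}}(n_i+n_j)T_{ij}^2 .
$$
With Lemma 2 this gives $Q_{c_\alpha}(T)\le\sum_{\text{links}}d_{ij}T_{ij}^2$. Apply Lemma 1 with $\hat c=c_\alpha$ and $T_{ij}=K^\alpha_{ij}(f_i-f_j)$, and divide by $1-\alpha$. This proves the first claim.

For the second, (1) and (3) give
$$
\frac1{K^\alpha_{ij}}\le\frac{1-t_{ij}^2}{t_{ij}}+\frac{\alpha}{1-\alpha}\,\frac{n_i+n_j}{t_{ij}} .
$$
Under (10) the right side is less than $1/J_{ij}$. ∎

#### 2. Case of general schemes and finite sampling

**Theorem 3.** *Fix a site $i$ of an unfrustrated network and put $\kappa=\sum_jk_{ij}$. Let $\hat c$ be positive definite with unit diagonal. Suppose that $|\hat c_{jl}-c_{jl}|\le\delta$ for all $j,l$ in the set formed by $i$ and its neighbors. Then $\hat J_{ij}=-(\hat c^{-1})_{ij}$ satisfies*
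$$
\sum_{j\ne i}|\hat J_{ij}-J_{ij}|\ \ge\ \sum_j\Big(\tfrac12\sinh 2J_{ij}-J_{ij}\Big)\tanh J_{ij}-3\kappa(1+\kappa)\,\delta . \tag{11}
$$

*Proof.* In Lemma 1 take $f=1_{\{i\}}$ and $T_{ij}=-T_{ji}=k_{ij}$, with all entries outside row and column $i$ equal to zero. Put $X=\sum_jk_{ij}c_{ij}$. All entries of $c$ and $\hat c$ lie in $[-1,1]$, so Lemma 2 and (3) give
$$
Q_{\hat c}(T)=\sum_{j,l}k_{ij}k_{il}(\hat c_{jl}-\hat c_{ij}\hat c_{il})
\le Q_c(T)+3\kappa^2\delta\le X+3\kappa^2\delta .
$$
The linear term in (6) is at least $2X-2\kappa\delta$. Therefore
$$
\sum_{j\neq i}\hat J_{ij}\hat c_{ij}\ge X-2\kappa\delta-3\kappa^2\delta .
$$
Also $\sum_jJ_{ij}\hat c_{ij}\le\sum_jJ_{ij}c_{ij}+\kappa\delta$. Subtract, and use $|\hat c_{ij}|\le1$ and (1). ∎

With $B$ independent samples, the sampling error $\eta$ on these entries is of order $\sqrt{\log(n_i+1)/B}$, whatever $N$ is. We may then take:

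- $\delta=\eta+\alpha$ for pseudo-counts of strength at most $\alpha$, uniform or link-dependent;
- $\delta=\eta+\gamma$ for the $L_1$ penalty;
- $\delta=\eta+\gamma\max|\hat J_{jl}|$ for the $L_2$ penalty, where the maximum stays bounded if bounded couplings are inferred accurately.

The first term of (11) is positive at every site with a link, and depends on neither $B$ nor $N$. A regularization strength that vanishes as $B\to\infty$, as Bayesian reasoning prescribes, thus leaves a finite error.

## V. The pseudo-count that reproduces the entropy

The Gaussian approximation also estimates the entropy $S$ of the model, and serves as a reference entropy in cluster expansions [14]. With a pseudo-count the estimate is
$$
S^{MF}(\alpha)=N\log2+\tfrac12\log\det c_\alpha .
$$
Its Legendre counterpart is
$$
\Phi(J)=\max_g\Big\{\sum_{i<j}J_{ij}g_{ij}+\tfrac12\log\det g\Big\}, \tag{12}
$$
where $g$ ranges over positive definite matrices with unit diagonal. This is the log-partition function of the mean spherical model with one constraint per site.

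For $0\le u\le1$ let
$$
D(u)=\tfrac{1+u}2\log(1+u)+\tfrac{1-u}2\log(1-u),
$$
and define
$$
\alpha_*=\sup_{0<u<1}\Big(1-\frac{1-e^{-2D(u)}}{u^2}\Big). \tag{13}
$$
Numerical evaluation of (13) gives $\alpha_*\simeq0.2515$.

**Theorem 4.** *For every unfrustrated Ising network with at least one link,*
$$
\log Z\ge N\log2+\Phi(J)
\qquad\text{and}\qquad
S^{MF}(0)<S\le S^{MF}(\alpha_*).
$$
*Exactly one $\alpha\in[0,1]$ satisfies $S^{MF}(\alpha)=S$, and it lies in $(0,\alpha_*]$. The constant $\alpha_*$ cannot be lowered.*

### A. Mean field underestimates the entropy

We use the GHS inequality [15]: in a ferromagnet with nonnegative fields, $\partial^2m_j/\partial h_a\partial h_b\le0$ for all $j,a,b$.

Remove spin $i$ and apply fields $sJ_{il}$ to the remaining spins. By GHS, the magnetization of $j\ne i$ is concave in $s\ge0$. It vanishes at $s=0$, so its derivative at $s=1$ is at most its value there. The case $s=1$ is the original model conditioned on $\sigma_i=1$. Hence $\sum_lJ_{il}(c_{lj}-c_{il}c_{ij})\le c_{ij}$, that is,
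$$
(Jc)_{ij}\le\big(1+(Jc)_{ii}\big)\,c_{ij},\qquad j\ne i. \tag{14}
$$

The maximizer $g$ in (12) is unique, and $\partial\Phi/\partial J_{ij}=g_{ij}$. It satisfies $g^{-1}=\Lambda-J$, where $\Lambda$ is diagonal with $\Lambda_i=1+(Jg)_{ii}$. Its entries are nonnegative, because $\Lambda-J$ is positive definite with nonpositive off-diagonal entries.

*Claim: if $J\ne0$, some link has $c_{ij}\ge g_{ij}$.* Suppose not. Then $\Lambda_i\ge1+(Jc)_{ii}$ for all $i$, strictly at any site with a link. By (14), the matrix $R=(\Lambda-J)c$ has nonnegative entries, and $R_{ii}>1$ at such a site. But $c=gR$, so $1=c_{ii}\ge g_{ii}R_{ii}>1$, a contradiction.

Now fix $\varepsilon>0$ and minimize
$$
\log Z(J')-N\log2-\Phi(J')+\varepsilon\sum_{i<j}J'_{ij}
$$
over the box $0\le J'_{ij}\le J_{ij}$. At a minimizer, every link of $J'$ satisfies $c_{ij}(J')-g_{ij}(J')+\varepsilon\le0$. By the claim, the minimizer must be $J'=0$, where the function vanishes. Letting $\varepsilon\to0$ proves the bound on $\log Z$.

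Since $S=\log Z-\sum_{i<j}J_{ij}c_{ij}$, taking $g=c$ in (12) gives $S\ge S^{MF}(0)$. Equality would make $c$ the maximizer, so that $J^{MF}=J$. Theorem 1 and (3) exclude this.

### B. A pseudo-count of about one quarter is always enough

This half holds for any distribution of $\pm1$ variables. The related bound of Wainwright and Jordan [16] corresponds to $\alpha=1/4$, with an additional term $\frac N2\log(\pi e/6)$.

Let $u_i$ be the conditional mean of $\sigma_i$ given $\sigma_1,\dots,\sigma_{i-1}$. Let $v_i$ be the mean square error of the best linear predictor from the same spins. Then $\langle u_i^2\rangle\ge1-v_i$.

The function $x\mapsto D(\sqrt x)$ is increasing and convex, since its Taylor coefficients are nonnegative. Jensen's inequality and (13) give
$$
S(\sigma_i\mid\sigma_1,\dots,\sigma_{i-1})
\le\log2-D\big(\sqrt{1-v_i}\big)
\le\log2+\tfrac12\log\big(\alpha_*+(1-\alpha_*)v_i\big).
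$$
The $i$-th Cholesky pivot of $c_\alpha$ is the minimum of $a^\top c_\alpha a$ over vectors supported on $\{1,\dots,i\}$ with $a_i=1$. It is therefore at least $(1-\alpha)v_i+\alpha$. The determinant is the product of the pivots, so summing over $i$ gives $S\le S^{MF}(\alpha_*)$.

As $c\ne I$, the function $S^{MF}(\alpha)$ is strictly concave. Its derivative vanishes at $\alpha=1$, so it is strictly increasing on $[0,1]$. This gives existence and uniqueness of the matching pseudo-count.

For sharpness, take a star whose $N-1$ links have $\tanh J=u$. Then $S/N\to\log2-D(u)$ as $N\to\infty$. For $\alpha>0$, the matrix $c_\alpha$ has $N-2$ eigenvalues equal to $1-(1-\alpha)u^2$, and the other two lie in $[\alpha,N]$. The matching pseudo-count thus tends to $1-(1-e^{-2D(u)})/u^2$, whose supremum is $\alpha_*$. This completes the proof of Theorem 4. ∎

## VI. Two further uses of the replica rotation

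### A. Case of the $O(2)$ model

As in [1], take planar spins with $|\vec\sigma_i|^2=2$, weight $\exp\sum_{i<j}J_{ij}\vec\sigma_i\cdot\vec\sigma_j$, and correlations $c_{ij}=\frac12\langle\vec\sigma_i\cdot\vec\sigma_j\rangle$.

**Theorem 5.** *For the $O(2)$ model with $J_{ij}\ge0$, we have $\mathcal E_{J^{MF}}(f)\ge\mathcal E_J(f)$ for all $f$.*

*Proof.* Let $\vec u_i$ and $\vec u_i^{\,\prime}$ be the unit spins of two replicas. Give the link $(i,j)$, $i<j$, the twisted log-weight
$$
2J_{ij}\big[(\vec u_i\cdot\vec u_j+\vec u_i^{\,\prime}\cdot\vec u_j^{\,\prime})\cos a_{ij}
+(\vec u_i\cdot\vec u_j^{\,\prime}-\vec u_i^{\,\prime}\cdot\vec u_j)\sin a_{ij}\big].
$$
Adapting Ginibre's substitution [17], write the two angles at site $i$ as $\psi_i+\chi_i$ and $\psi_i-\chi_i+\pi/2$. If $\psi_i,\chi_i$ are independent and uniform, so are these angles. The log-weight becomes
$$
4J_{ij}\big[\cos(\psi_i-\psi_j-a_{ij})\cos\chi_i\cos\chi_j+\cos(\psi_i-\psi_j+a_{ij})\sin\chi_i\sin\chi_j\big].
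$$
Expand the exponential. The uniform averages of $e^{\mathrm in\psi}$ and of $\cos^p\chi\,\sin^q\chi$ are nonnegative. So the twisted partition function is an absolutely convergent Fourier series in $a$ with nonnegative coefficients, and it is maximal at $a=0$.

Take $a_{ij}=sT_{ij}/J_{ij}$, with $T$ antisymmetric and supported on the links. The second derivative at $s=0$ is nonpositive, which reads
$$
\Big\langle\Big(\sum_{i,j}T_{ij}\,\vec u_i\cdot\vec u_j^{\,\prime}\Big)^2\Big\rangle
\le\sum_{\text{links}}\frac{c_{ij}}{J_{ij}}T_{ij}^2 .
$$
By $O(2)$ symmetry the components satisfy $\langle u_i^au_j^b\rangle=\frac12c_{ij}\delta_{ab}$, so the left side is $Q_c(T)$. Apply Lemma 1 with $T_{ij}=J_{ij}(f_i-f_j)$. ∎

### B. Accuracy of mean field in the direct problem

Let $p$ be a symmetric stochastic matrix with zero diagonal on a countable set. Define
$$
r=\sup_i\sum_{n\ge2}(p^n)_{ii},
$$
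the largest expected number of returns of the associated random walk. Consider the Ising model with $J=\beta p$, so that every site has total coupling $\beta$, in a uniform field $h\ge0$. Let $m_i$ be the magnetizations in the plus state.

**Theorem 6.** *For each $\beta>1$ there is a constant $C(\beta)$ such that, for all such $p$ and all $h\ge0$,*
$$
\sup_i|m_i-m_*|\le C(\beta)\,r,
$$
*where $m_*$ is the positive root of $m=\tanh(\beta m+h)$.*

Estimates of this kind were obtained for reflection-positive lattice couplings in [18], and for general couplings in a positive field in [19]. As in [18], we bound the variance of the local field. Lemma 2 takes the place of the infrared bound.

*Proof.* Let $\mu_0$ be half the positive root at $h=0$. Put
$$
b=\tanh(\beta\mu_0)-\mu_0>0,\qquad \varepsilon=\frac{\beta r}{2\mu_0^4}.
$$
We prove $|m_i-m_*|\le\varepsilon/b$. This is trivial unless $\varepsilon<b$, which we assume.

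*Variance of the local field.* Work in a finite set $V$, with outside spins fixed to $+1$ and with $h>0$. Add the spin $0$ with $J_{0i}=h+\sum_{j\notin V}J_{ij}$ and $m_0=1$. Then $c=mm^\top+\Gamma$, where $\Gamma$ is the covariance matrix given $\sigma_0=1$. For antisymmetric $T$,
$$
Q_c(T)=(Tm)^\top\Gamma\,(Tm)+\tfrac12\operatorname{tr}(T\Gamma T^\top\Gamma)\ge(Tm)^\top\Gamma\,(Tm).
$$

Let $\mu=\min_{i\in V}m_i>0$ and fix $x\in V$. Define
$$
a_i=J_{xi}m_i,\qquad v=(\beta+h-J_{VV})^{-1}a,\qquad v_0=0,\qquad
T_{ij}=\frac{J_{ij}(v_i-v_j)}{m_im_j}.
$$
Then $(Tm)_i=J_{xi}$ for $i\in V$. Write $H_x=h+\sum_jJ_{xj}\sigma_j$ for the local field, the sum running over the original sites. Since $c_{ij}/K_{ij}\le1/J_{ij}$, Lemma 2 gives
$$
\operatorname{Var}H_x\le\mu^{-4}\sum_{\text{links}}J_{ij}(v_i-v_j)^2=\mu^{-4}\,a^\top v\le\mu^{-4}\beta r .
$$
The last step uses $0\le a_i\le\beta p_{xi}$ and the entrywise bound $(\beta+h-J_{VV})^{-1}\le\beta^{-1}\sum_{n\ge0}p^n$.

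We have $m_x=\langle\tanh H_x\rangle$ and $|\tanh''|\le1$. Therefore
$$
\big|m_x-\tanh\langle H_x\rangle\big|\le\frac{\beta r}{2\mu^4}. \tag{15}
$$

*Continuity in the field.* At a site where $m_x=\mu$, (15) gives $\mu\ge\tanh(\beta\mu)-\beta r/(2\mu^4)$. Because $\varepsilon<b$, this excludes $\mu=\mu_0$. Now $\mu$ is continuous in $h$ and tends to $1$ as $h\to\infty$. Hence $\mu>\mu_0$ for all $h>0$, and
$$
m_x\ge\mu_0,\qquad \Big|m_x-\tanh\Big(h+\beta\sum_jp_{xj}m_j\Big)\Big|\le\varepsilon .
$$
These bounds extend to $h=0$ by continuity in finite volume. They then pass to the plus state by dominated convergence.

*Comparison with the root.* Let $\varphi(y)=\tanh(\beta y+h)-y$. The last display gives $\varphi(\inf_xm_x)\le\varepsilon$ and $\varphi(\sup_xm_x)\ge-\varepsilon$. The function $\varphi$ is concave on $[0,1]$, with $\varphi(\mu_0)\ge b$ and $\varphi(m_*)=0$. So on $[\mu_0,1]$ it has the sign of $m_*-y$, and $|\varphi(y)|\ge b|y-m_*|$. The claim follows. ∎

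## VII. Conclusion

On unfrustrated Ising networks, the mechanism identified in [1] holds at every size and temperature. The correlation-weighted coupling inferred across any cut exceeds the true one by at least the sum of the two-spin biases. Weak regularization cannot remove this error, however many samples are available.

The pseudo-count that corrects the entropy is positive and never exceeds $\alpha_*\simeq0.2515$. This is consistent with the value $0.2$ found in [1], although matching the entropy is a different criterion from minimizing the error on the couplings.

Our proof relies on the nonnegative Fourier expansion of two rotated replicas. We have not found such an expansion for Potts spins with $q\ge3$ or for $O(m)$ spins with $m\ge3$, and we leave the analogue of Theorem 1 open in both cases.
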